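# Arbitrarily Many Delay Constraints in Wyner's Soft-Handoff Network with One-Sided Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyner's soft-handoff network with cross gain $|\alpha|\le1$ is studied when either the receivers or the transmitters, but not both, confer over rate-limited links for $D$ rounds. Each user has $D+1$ messages, one for each deadline of $0,\dots,D$ rounds. An explicit polytope is shown to approximate the region of average per-user rates to within $O(D)$ bits, plus a boundary term that vanishes in large networks. The $O(D)$ term does not depend on the power, the cross gain or the conferencing rates. The polytope is the same for both types of conferencing. It gives the exact multiplexing gain and generalized degrees of freedom regions.

## I. Introduction

Cooperation between neighbouring terminals removes interference, but each round of cooperation takes time. Urgent traffic can use few rounds or none, while other traffic in the same network can use many. Nikbakht, Wigger and Shamai [1] studied this conflict in Wyner's soft-handoff network for two kinds of messages: "fast" ones, which use no conferencing, and "slow" ones, which use all rounds. Building on Wigger, Timo and Shamai [2], they found the multiplexing gain region when only receivers or only transmitters confer. Their bounds at finite power do not meet. Later work treats two-sided conferencing [3] and other topologies [4], again for two kinds of messages and in terms of multiplexing gain. At finite power, achievable rates for one kind of message appear in [5]. Constant-gap results are known for the cyclic network without conferencing [6] and for two users with conferencing [7].

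In this paper every number of rounds is a possible deadline, and the rightward and leftward links may have different rates. For one-sided conferencing and $|\alpha|\le1$, we give inner and outer bounds on the average per-user rates. In large networks they differ by $O(D)$ bits, uniformly in the power, the cross gain and the link rates. For two kinds of messages, this determines how far the bounds of [1] can be improved. It also extends the transmitter–receiver duality of [1] beyond multiplexing gains.

Up to this gap, the deadlines do not compete with each other: once the sum-rate is fixed, one scheme maximizes the rate delivered by every deadline. Three features of the multiplexing gain can disappear when the cross gain decreases with the power. These are the boundary segment of slope $-2$, the equivalence of leftward and rightward conferencing, and the benefit of each additional round.

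The outer bound refines the output-reconstruction arguments of [2], [8] by tracking noise amplification and the round in which information crosses a link. The inner bound uses the signal-level picture of [9], layered lattice codes [10], and the silencing scheme of [1], [2]. Its main ingredient is a pattern that ties two signal levels together. Repetition across levels was used for two users without conferencing in [11].

## II. Problem Setup

There are $K$ transmitter (Tx) and receiver (Rx) pairs. Over $n$ channel uses, Rx $k$ observes
$$Y_k=X_k+\alpha X_{k-1}+Z_k\in\mathbb R^n, \tag{1}$$
where $0<|\alpha|\le1$, $X_0=0$, $\|X_k\|^2\le nP$, and the noise entries are i.i.d. standard Gaussian. Logarithms are to base 2. We write $Y_i^j=(Y_i,\dots,Y_j)$, omitting indices outside $\{1,\dots,K\}$.

Fix $D\ge1$. Tx $k$ computes $X_k$ from independent uniform messages $M_k^{(0)},\dots,M_k^{(D)}$ of rates $R_k^{(0)},\dots,R_k^{(D)}$. We call $d$ the *class* of $M_k^{(d)}$.

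The receivers confer for $D$ rounds. In round $j$, Rx $k$ sends messages $Q^{(j)}_{k\to k\pm1}$ that depend on $Y_k$ and on what it received in earlier rounds. The links satisfy
$$\sum_{j=1}^D H\big(Q^{(j)}_{k\to k+1}\big)\le n\pi_+,\qquad \sum_{j=1}^D H\big(Q^{(j)}_{k\to k-1}\big)\le n\pi_- .$$
Rx $k$ must decode $M_k^{(d)}$ from $Y_k$ and the messages it received in the first $d$ rounds.

Performance is measured by the cumulative average rates
$$A_d=\frac1K\sum_{k=1}^K\sum_{j=0}^d R_k^{(j)},\qquad d=0,\dots,D.$$

**Definition 1.** The *capacity region* $\mathsf C$ is the closure of the set of vectors $\mathbf A=(A_0,\dots,A_D)$ for which the probability of any decoding error can be made to vanish as $n\to\infty$.

The model of [1] has $\pi_+=\pi_-=\pi$ and uses only classes $0$ and $D$.

If $\alpha^2P\le1$, treating interference as noise gives $A_0\ge\frac12\log(1+P/2)$, while always $A_D\le\frac12\log(1+4P)$. These differ by at most $1.5$ bits. We therefore assume $\alpha^2P>1$ throughout.

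## III. Main Results

Let $\nu=\frac12\log P$, $\delta=\log(1/|\alpha|)$ and $m=\nu-\delta>0$. For $j\ge1$ and $c\ge0$, define
$$\lambda_j=\min\{\delta,(\nu-j\delta)^+\},\qquad E_d(c)=\sum_{j>d}(\lambda_j-c)^+ . \tag{2}$$

**Definition 2.** The polytope $\mathcal R$ consists of all vectors $0\le A_0\le\dots\le A_D\le\nu$ such that, with $c=\nu-A_D$ and for $d=0,\dots,D$,
$$E_0(c)\le\pi_+, \tag{3a}$$
$$A_d\le \nu-c-E_d(c), \tag{3b}$$
$$A_d\le\delta+c+\min\{\pi_+-E_d(c),\,d(\delta+c)\}+\min\{\pi_-,\,dc\}. \tag{3c}$$

Here $c$ is the rate given up relative to an interference-free link. The term $E_d(c)$ is a rate that cannot be delivered by round $d$ and that must cross the rightward links in later rounds. Below, $(\mathbf A-\gamma)^+$ is the vector with entries $(A_d-\gamma)^+$.

**Theorem 1 (Capacity Inner Bound).** Let $0<|\alpha|\le1$ and $\alpha^2P>1$. If $\mathbf A\in\mathcal R$, then $(\mathbf A-\Gamma)^+\in\mathsf C$, where
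$$\Gamma=80(D+1)+2D\nu/K.$$

*Proof:* See Section V.

**Theorem 2 (Capacity Outer Bound).** Under the same assumptions, if $\mathbf A\in\mathsf C$, then $(\mathbf A-\gamma)^+\in\mathcal R$, where
$$\gamma=g+\varepsilon,\qquad g=\tfrac12\log(2D+3),\qquad \varepsilon=(D+1)(\nu+g)/K .$$

*Proof:* See Section VI.

Now let $\pi_\pm=\mu_\pm\nu$. Consider the limits $\mathbf S$ of $\mathbf A/\nu$, for $\mathbf A\in\mathsf C$, as first $P\to\infty$ and then $K\to\infty$.

**Theorem 3 (Generalized Degrees of Freedom and Multiplexing Gain).**

1. If $\alpha^2P=P^\kappa$ with $0<\kappa\le1$, these limits form the polytope $\mathcal R$ evaluated at $\nu=1$, $\delta=1-\kappa$ and $\pi_\pm=\mu_\pm$.
2. If $\alpha$ is fixed, they are the vectors $0\le S_0\le\dots\le S_D\le1$ that satisfy, with $\bar S=1-S_D$,
$$S_d\le \bar S+\min\{\mu_+,d\bar S\}+\min\{\mu_-,d\bar S\},\qquad d=0,\dots,D.$$

*Proof:* Part 1 follows from Theorems 1 and 2 because (3) is homogeneous. For the converse of part 2, drop $E_d(c)$ from (3c) and use $\delta/\nu\to0$. For the direct part with $S_D>0$, take $A_d=(S_d\nu-\delta)^+$. For large $P$ we have $c=\bar S\nu+\delta$, so every $E_d(c)$ vanishes and (3) holds. ∎

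**Corollary 1 (Fast and Slow Messages).** Suppose only classes $0$ and $D$ are used, with average rates $R^{(F)}$ and $R^{(S)}$. The corresponding section of $\mathcal R$ is
$$R^{(F)}\le\max\{\delta,m\},\qquad 2R^{(F)}+R^{(S)}\le\nu+\delta,\qquad R^{(F)}+R^{(S)}\le\nu-c^\star,$$
where
$$c^\star=\max\Big\{\lambda_{D+1},\ \max_{1\le N\le D}\frac{\min\{N\delta,m\}-\pi_+}{N},\ \max_{r,l\in\{0,D\}}\frac{m-r\delta-\pi_+\mathbb 1_{r=0}-\pi_-\mathbb 1_{l=0}}{r+l+2}\Big\}.$$

*Proof:* The right sides of (3b) and (3c) are nondecreasing in $d$, so only $d=0$ and $d=D$ matter. Since $\lambda_j$ is nonincreasing, $E_0(c)=\max_{N\ge0}(\min\{N\delta,m\}-Nc)$. Thus (3a) and the constraints for $d=D$ say that $c\ge c^\star$. For $d=0$, (3c) says $R^{(S)}\ge m-2c$, which is the second stated bound. It implies the terms $N\ge2$ of (3b), and the term $N=1$ is the first stated bound. ∎

The following remarks concern two classes, in the limit of Theorem 3, part 1.

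**Remark 1.** The outer bounds derived in [1, Sec. VI] reduce to $2R^{(F)}+R^{(S)}\le\nu+\delta$ and $R^{(F)}+R^{(S)}\le\nu-m/2+\pi$. They can be loose by a multiple of $\log P$. For $\kappa\le\frac12$ the true region is
$$R^{(F)}\le\delta,\qquad R^{(F)}+R^{(S)}\le\delta+\min\{\pi_+,m\},$$
which has no segment of slope $-2$. At $\kappa=\frac12$ and $\pi=\nu/4$, the earlier bounds allow sum-rate $\nu$, whereas the optimum is $3\nu/4$.

**Remark 2.** The multiplexing gain is symmetric in $\mu_+$ and $\mu_-$, in agreement with [1, Remark 1]. In general the two directions are not equivalent. For $\kappa\le\frac23$, leftward links alone give no gain over the absence of conferencing. Rightward links with $\pi_+\ge m$ and $D\ge2$ give the interference-free sum-rate $\nu$.

**Remark 3.** Without conferencing, $c^\star=\max\{\lambda_1,m/2\}$, which recovers the weak-interference "W" curve of [6]. With unlimited link rates,
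$$c^\star=\max\Big\{\min\{\delta,(m-D\delta)^+\},\ \frac{m-D\delta}{2D+2}\Big\}.$$
For $\kappa=0.9$, every $D\in\{3,\dots,8\}$ gives sum-rate $0.9\nu$, and $D=9$ gives $\nu$.

## IV. Transmitter-Conferencing

Now let the transmitters confer for $D$ rounds before transmission, over links of rates $\pi_+$ and $\pi_-$. Message $M_k^{(d)}$ reaches Tx $k$ when $d$ rounds remain. Hence the conferencing messages of round $j$ depend only on classes $d\ge D-j+1$. The input $X_k$ depends on the messages of user $k$ and on everything Tx $k$ received. Rx $k$ decodes all its messages from $Y_k$ alone.

**Theorem 4 (Only Transmitter-Conferencing).** Theorems 1–3 hold in this setup, under the same assumptions and with the same $\mathcal R$, $\Gamma$ and $\gamma$.

*Proof:* See Section VII.

## V. Proof of Theorem 1

Multiplying $X_k$ and $Y_k$ by $(-1)^k$ if necessary, we assume from now on that $\alpha=2^{-\delta}>0$.

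### A. Layered lattice codes

*Codebook construction:* There is a lattice $\Lambda\subset\mathbb R^n$ with minimum distance at least $10\sqrt n$ and covering radius at most $15\sqrt n$. We recall Rogers' argument [12]. Start from $10\sqrt n\,\mathbb Z^n$. While some $v\in\frac13\Lambda$ is at distance at least $10\sqrt n$ from $\Lambda$, replace $\Lambda$ by $\Lambda+\{0,v,-v\}$. This preserves the distance bound and triples the density, so the process stops. The final covering radius $\rho$ satisfies $\rho\le\rho/3+10\sqrt n$.

A *layer* of width $w$ is an interval $(b,b+w]\subset(0,\nu]$. It carries one symbol of the group $G_w=\Lambda/q\Lambda$, where $q=\max\{1,\lfloor2^{w-4}\rfloor\}$. The rate $\log q$ of a symbol lies in $[w-5,w]$.

*Encoding:* A transmitter uses disjoint layers. It sends the sum of the vectors $2^b[x]$, where $[x]$ is a shortest representative of the symbol $x$ on the layer $(b,b+w]$. A layer with $q=1$ contributes zero. Any other layer has $w\ge5$ and contributes norm at most $\frac{15}{16}2^{b+w}\sqrt n$. Therefore the layers below any level $b'$ together contribute norm at most
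$$\tfrac{15}{16}\cdot\tfrac{32}{31}\,2^{b'}\sqrt n<2^{b'}\sqrt n. \tag{4}$$
Taking $b'=\nu$ gives the power constraint.

*Decoding:* At Rx $k$, the layers of Tx $k-1$ appear lowered by $\delta$. Call the layers *aligned* if each lowered layer either lies below $0$, or lies in $(0,\nu]$ and is equal to or disjoint from each layer of Tx $k$.

Suppose the layers are aligned and $\|Z_k\|<2\sqrt n$. The receiver works from the top. After subtracting the layers above $(b,b+w]$, it sees a point of $2^b\Lambda$ plus a disturbance. By (4), the disturbance has norm less than $4\cdot2^b\sqrt n$, which is below half the minimum distance. The receiver recovers the point, and hence the sum in $G_w$ of the symbols on that layer.

*Analysis:* The noise condition holds with probability tending to one. We count each symbol on a layer of width $w$ as having *nominal* rate $w$. This can only overestimate link loads, and it overestimates data rates by at most 5 bits per layer.

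### B. Coding over a chain

Let $e_1,\dots,e_L$ be the standard basis of $\mathbb Z^L$. Let $\sigma$ be the shift with $\sigma e_i=e_{i+1}$ and $\sigma e_L=0$, and let $\sigma^{-1}$ be the opposite shift. A *chain* of length $L$ and width $w$ is the network
$$y_k=x_k+\sigma x_{k-1},\qquad x_k\in G_w^L.$$
For $\phi\in\mathbb Z^L$, write $\langle\phi,x\rangle=\sum_i\phi[i]x[i]$. If $\phi[L]=0$, then
$$\langle\sigma\phi,y_k\rangle=\langle\sigma\phi,x_k\rangle+\langle\phi,x_{k-1}\rangle. \tag{5}$$

Let $t,r,l\in\{0,\dots,D\}$. A *pattern* of type $(t,r,l)$ is a periodic sequence of finite sets $\Phi_k\subset\mathbb Z^L$, $k\in\mathbb Z$, with two properties. Their vectors are supported on positions $l+1,\dots,L-r-1$. Also, for every $k$, the list
$$e_1,\dots,e_{t+1};\qquad \sigma^j\phi\quad(-l\le j\le r+1,\ \phi\in\Phi_{k-j}) \tag{6}$$
is a basis of $\mathbb Z^L$. The *density* $f$ of the pattern is the average of $|\Phi_k|$.

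**Lemma 1.** A pattern yields a code for the chain in which, on average, each user has
$$1+\min\{t,d\}+f\big(1+\min\{r,d\}+\min\{l,d\}\big) \tag{7}$$
data symbols of class at most $d$. On average, rightward links carry $t+rf$ symbols and leftward links carry $lf$ symbols.

*Proof:* Because (6) is a basis, Tx $k$ can prescribe the pairing of $x_k$ with each of its vectors. It sets $\langle\phi,x_k\rangle=0$ for $\phi\in\Phi_k$ and uses all other pairings as data symbols.

Before conferencing, Rx $k$ knows $\langle e_1,x_k\rangle=y_k[1]$. By (5) it also knows $\langle\sigma\phi,x_k\rangle$ for $\phi\in\Phi_{k-1}$. In round $j$ it sends:

- to the right, $\langle e_j,x_k\rangle$, if $j\le t$;
- to the right, $\langle\sigma^j\phi,x_k\rangle$ for $\phi\in\Phi_{k-j}$, if $j\le r$;
- to the left, $\langle\sigma^{-j}\phi,x_{k-1}\rangle$ for $\phi\in\Phi_{k+j-1}$, if $j\le l$.

The last symbols are computed by (5) from $\langle\sigma^{-j+1}\phi,x_k\rangle$. This pairing is zero for $j=1$ and otherwise arrived in round $j-1$.

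By (5) and induction, round $j$ gives Rx $k$ the pairings of $x_k$ with $e_{j+1}$, with $\sigma^{j+1}\Phi_{k-j-1}$ and with $\sigma^{-j}\Phi_{k+j}$, for $j\le t$, $j\le r$ and $j\le l$ respectively. These are its symbols of class $j$. Counting them proves the lemma. ∎

We time-share over the shifts of a pattern, so that no link exceeds the average load. Only users $D+1,\dots,K-D$ send data. Every message between Rx $k$ and Rx $k+1$ is a linear form in $x_k$, so nothing needs to cross the ends of the network.

### C. Three patterns

*Uncut pattern.* For $L\le D+1$, take $\Phi_k=\emptyset$, $t=L-1$ and $r=l=0$. It delivers one symbol of each class $0,\dots,L-1$ and has rightward load $L-1$.

*Cut pattern.* For $L=t+r+l+3$, take $\Phi_k=\{e_{t+l+2}\}$. Then (6) is the standard basis and $f=1$.

*Folded pattern.* Let $t=r$, $T=r+l+2$ and $\ell=L-r-1\ge T$. If $\ell=T$, use the cut pattern. Otherwise take
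$$\Phi_k=\begin{cases}\{e_T,\dots,e_\ell\},& T\mid k,\\ \{e_T+e_\ell\},&\text{otherwise.}\end{cases}$$
In both cases $f=(L-r-1)/T$.

To check (6) when $\ell>T$, let $j_0$ be the unique $j\in[-l,r+1]$ with $T\mid k-j$. The list consists of $e_1,\dots,e_{r+1}$, the block $e_{T+j_0},\dots,e_{\ell+j_0}$, and the sums $e_{T+j}+e_{\ell+j}$ for $j\ne j_0$.

Take $j=j_0+1,\dots,r+1$ in turn. Each time $e_{T+j}$ has already been generated, so we obtain $e_{\ell+j}$. Then take $j=j_0-1,\dots,-l$. Each time $e_{\ell+j}$ has already been generated, so we obtain $e_{T+j}$. Since $T-l=r+2$ and $\ell+r+1=L$, the list generates $\mathbb Z^L$. It has $L$ elements, so it is a basis.

### D. Placing chains on layers

For $\delta>0$, write $\nu=L_0\delta+\theta$ with $L_0$ an integer and $0\le\theta<\delta$. Fill $(0,\nu]$ from the top with layers of widths $\theta,\delta-\theta,\theta,\dots,\theta$. These $2L_0+1$ layers are aligned. They form one chain of length $L_0+1$ and width $\theta$, and one of length $L_0$ and width $\delta-\theta$.

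By time-sharing, each chain can be split into several chains that use different patterns. The *weight* of a chain is its width times its fraction of time. The weights sum to $\delta$, the weighted sum of the lengths is $\nu$, and the chains longer than $j$ have total weight $\lambda_j$.

**Lemma 2.** Consider chains of total weight $c$ whose lengths are at least 3 and take at most two consecutive values. Let $u\in[0,2Dc]$ and $v\in[0,Dc]$ be such that $u+v$ is the weighted sum of $L-3$. Then these chains achieve the nominal cumulative rates
$$2c+\min\{u,2dc\}+\min\{v,dc\}$$
with rightward load $u$ and leftward load $v$.

*Proof:* Assume $c>0$. Triangulate the integer grid in $[0,2D]\times[0,D]$ along the lines $x+y\in\mathbb Z$. Write $(u/c,v/c)$ as the mean of a random vertex $(x,y)$ of a triangle containing it. Then $x+y$ takes at most two consecutive values and has the same mean as $L-3$ under the normalized weights. The two distributions therefore agree, and we can split the chains so that $L=x+y+3$.

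Use the cut pattern with $t=\lceil x/2\rceil$, $r=\lfloor x/2\rfloor$ and $l=y$. Its loads are $(x,y)$, and (7) equals $2+\min\{x,2d\}+\min\{y,d\}$. This is affine on the triangle, so averaging proves the claim. ∎

Define
$$B_d(c,u,v)=\delta+c+\min\{u,d(\delta+c)\}+\min\{v,dc\}.$$

**Lemma 3.** Let $r,l\in\{0,\dots,D\}$ and $T=r+l+2$, and suppose $c=(m-r\delta)/T>\delta$. Then the nominal rates $B_d(c,u,v)$ are achievable with loads $u=r(\delta+c)$ and $v=lc$, using fewer than $8T$ layers.

*Proof:* Suppose first that $\nu<4T\delta$. Since $c>\delta$, we have $T+r+1\le L_0<4T$. Use the folded pattern on both chains. The weighted sum of the densities is $(\nu-(r+1)\delta)/T=c$, and Lemma 1 gives the claim.

If $\nu\ge4T\delta$, use the folded pattern on a single chain of length $4T$ and width $\delta$. Add one *thick* layer of width $\nu-4T\delta$, which will realize the scalar network $y_k=x_k+x_{k-1}$. On it, run the protocol of Lemma 1 with $\sigma$ the identity and without the vectors $e_j$. Take $\Phi_k=\{1\}$ if $T\mid k$ and $\Phi_k=\emptyset$ otherwise. This is the silencing scheme of [1], [2]. It contributes only the terms of Lemma 1 that contain $f$, with $f=1/T$. The weighted sum of the densities is again $c$.

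It remains to align the layers. The code has the following property, with $k_0=0$.

**(Q)** The transmitters $k\equiv k_0\pmod T$ send zero on the thick layer and in positions $T,\dots,2T-1$ of the chain.

For $0\le s\le T$, let *layout* $s$ fill $(0,\nu]$ from the top with positions $1,\dots,T-1+s$, then the thick layer, then positions $T+s,\dots,4T$. For $s<T$, lowering layout $s$ by $\delta$ moves position $i<4T$ onto position $i+1$ of layout $s+1$. It moves the thick layer onto the thick layer, and position $4T$ below $0$.

Let Tx $k\equiv k_0+s$ use layout $s$, for $0\le s<T$. By (Q), a transmitter $k\equiv k_0$ sends the same signal under layouts $0$ and $T$. Hence the layers in use are aligned at every receiver, and they realize both networks. ∎

### E. Achieving the region

Bits of one class can carry data of any later class. It therefore suffices to achieve cumulative rates that dominate the target.

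Let $\mathbf A\in\mathcal R$ and $c_0=\max\{\lambda_1,m/2\}$. The constant vector with entries $\nu-c_0$ lies in $\mathcal R$, and it dominates $\mathbf A$ if $c>c_0$. So assume $c\le c_0$, and write $E_d=E_d(c)$. The constraints for $d=D$ give
$$E_D=0,\qquad \pi_++\pi_-\ge m-2c. \tag{8}$$

*Case 1: $c\le\delta$.* Here $\delta>0$, since otherwise (3c) would give $\nu\le0$. Also $c\le\min\{\delta,c_0\}=\lambda_1$. Select chains of total weight $c$, longest first. All selected chains have length at least 2.

The unselected chains longer than $j$ have weight $(\lambda_j-c)^+$. By (8), none is longer than $D+1$, so they can use the uncut pattern. They deliver $\delta-c+E_0-E_d$ by deadline $d$, with rightward load $E_0\le\pi_+$.

Suppose some selected chain has length 2, so that all have length 2 or 3. On those of length 2, use only position 1. On those of length 3, use the cut pattern. Each delivers $L-1$ symbols of class 0 without conferencing. The total delivered by deadline $d$ is then $\nu-c-E_d\ge A_d$.

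Otherwise all selected chains have length at least 3. Their weighted sum of $L-3$ is
$$J=m-2c-E_0\le(L_0-2)c .$$
For real $z\ge0$, put $F(z)=\min\{\pi_+-E_0,2zc\}+\min\{\pi_-,zc\}$. We claim that
$$\delta+c+E_0-E_d+\min\{J,F(d)\}\ge A_d. \tag{9}$$

If $F(d)\ge J$, this is (3b). If $F(d)<J$, then by (8) at least one minimum in $F(d)$ equals its second argument. Hence $dc\le F(d)<(L_0-2)c$. So $d<L_0$ and $E_0-E_d=d(\delta-c)$, and (9) is (3c).

At $d=D$, (9) forces $F(D)\ge J$. Choose $z\in[0,D]$ with $F(z)=J$, and let $u,v$ be the two terms of $F(z)$. Then $u\le\pi_+-E_0$, $v\le\pi_-$ and
$$\min\{u,2dc\}+\min\{v,dc\}=F(\min\{d,z\})=\min\{J,F(d)\}.$$
Applying Lemma 2 to the selected chains achieves the left side of (9).

*Case 2: $\delta<c\le m/2$.* Now every $E_d$ is zero. By (3c) for $d=D$ and continuity, there is $z\in[0,D]$ such that
$$u=\min\{\pi_+,z(\delta+c)\},\qquad v=\min\{\pi_-,zc\}$$
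satisfy $u+v=m-2c$. Then $B_d(c,u,v)$ is the smaller of the right sides of (3b) and (3c).

Choose $r_0,l_0\in\{0,\dots,D-1\}$ such that $(c,u,v)$ lies in the bounded polygon
$$2c+u+v=m,\quad c\ge\delta,\quad r_0(\delta+c)\le u\le(r_0+1)(\delta+c),\quad l_0c\le v\le(l_0+1)c .$$
Every $B_d$ is affine on this polygon. By time-sharing, it suffices to achieve $B_d$ with loads $(u,v)$ at each vertex.

At a vertex with $c>\delta$, we have $u=r(\delta+c)$ and $v=lc$ for integers $r,l\in[0,D]$, and Lemma 3 applies. At a vertex with $c=\delta$, we have $\delta>0$ because $m>0$, and $L_0\ge3$ because $m\ge2\delta$. Lemma 2 then applies to the collection of all chains.

Outside Lemma 3, all chain lengths used are at most $3D+3$. So every scheme has at most $16(D+1)$ layers, and passing from nominal to actual rates costs at most $80(D+1)$ bits. The idle users at the ends cost at most $2D\nu/K$. ∎

## VI. Proof of Theorem 2

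Fix a sequence of codes with vanishing error probability. Terms that vanish as $n\to\infty$ are omitted. For a collection $U$ of $j$ outputs, write
$$\bar h(U|V)=\tfrac1n h(U|V)-\tfrac j2\log(2\pi e).$$
Each output has power at most $4P+1\le5P$, so $\bar h(Y_i|V)\le\nu+g$. By Fano's inequality, $KA_D\le\bar h(Y_1^K)$, and thus $A_D\le\nu+g$. The zero vector lies in $\mathcal R$, so we may assume $A_D>\gamma$. In particular $K>D+1$.

We say that some variables *determine* $X_k$ if it can be computed from them with vanishing error probability. By Fano's inequality, $X_k$ can then be added to the conditioning at vanishing cost. The next two lemmas hold for both types of conferencing.

**Lemma 4.** Let $p,q\ge1$, $p+q\le2D+2$ and $q\le i\le K-p$. With $U=(X_{i+p},Y_{i+1}^{i+p},Y_{i-q+1}^{i-1})$,
$$\bar h(Y_i|U)\le\nu-\sum_{j=p}^{p+q-1}\lambda_j+g, \tag{10}$$
$$\bar h(Y_i|U,X_{i-q})\le p\delta+g. \tag{11}$$

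*Proof:* Start from $\hat X_{i+p}=X_{i+p}$ and apply $\hat X_{j-1}=(Y_j-\hat X_j)/\alpha$ to obtain $\hat X_i$. Start from $\hat X_{i-q}=0$ and apply $\hat X_j=Y_j-\alpha\hat X_{j-1}$ to obtain $\hat X_{i-1}$. Then
$$Y_i-\hat X_i-\alpha\hat X_{i-1}=\sum_{j=1}^p\pm\alpha^{-j}Z_{i+j}+\sum_{j=0}^{q-1}\pm\alpha^jZ_{i-j}\pm\alpha^qX_{i-q}.$$
Its power is at most $p\alpha^{-2p}+q+\alpha^{2q}P$. The Gaussian maximum-entropy bound, together with $\bar h(Y_i|U)\le\nu+g$, gives
$$\bar h(Y_i|U)\le\min\{\nu,\max\{p\delta,\nu-q\delta\}\}+g.$$
This is (10), because $\sum_{j=p}^{p+q-1}\lambda_j=\min\{q\delta,(\nu-p\delta)^+\}$. If $X_{i-q}$ is known, the last term of the residual can be subtracted, which gives (11). ∎

Let $W$ be a function of the messages, and let $V_1,\dots,V_K$ be discrete random variables. Put
$$\eta=\frac1K\bar h(Y_1^K|W),\qquad\beta=\frac1K\sum_k\bar h(Y_k|W),\qquad s=\frac1{nK}\sum_kH(V_k).$$

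**Lemma 5.** Let $0\le r,l\le D$, $T=r+l+2$, $0\le d\le D$ and $1\le N\le D+1-d$.

(a) If $(W,Y_{k-r}^{k+l},V_k)$ determines $X_k$ for every $k$, then
$$T\eta\le(T-1)\beta+s+(r+1)\delta+g+T\varepsilon .$$

(b) If $(W,Y_{k-d}^K,V_k)$ determines $X_k$ for every $k$, then
$$N\eta\le s+\sum_{j=d+1}^{d+N}(\nu-\lambda_j)+N\gamma .$$

(c) If $(W,Y_{k-d}^K)$ determines $X_k$ for every $k$, then
$$N\eta\le(N-1)\beta+\nu-\sum_{j=d+1}^{d+N}\lambda_j+g+N\varepsilon .$$

*Proof:* (a) Fix a residue $i_0$ modulo $T$ and expand $K\eta$ by the chain rule. Take first the outputs with $i\not\equiv i_0$, and bound each term by $\bar h(Y_i|W)$. Then reveal $V_k$ for every $k\equiv i_0+r+1$, at cost $H(V_k)/n$ each. This determines $X_k$ for all such $k$.

For a remaining output $Y_i$, both $X_{i+r+1}$ and $X_{i-l-1}$ are now known. So (11) bounds its term by $(r+1)\delta+g$. The exceptions are $i\le l+1$ and $i>K-r-1$, where we use $\nu+g$. Over all residues there are at most $T$ exceptions. Summing over $i_0$ and dividing by $K$ proves (a).

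(b) Let $\eta_i=\bar h(Y_i|Y_{i+1}^K,W)$, so that $\sum_i\eta_i=K\eta$. For $d+N<k\le K$, reveal $V_k$ and apply (10) with $p=j$ and $q=1$:
$$\sum_{j=d+1}^{d+N}\eta_{k-j}=\bar h\big(Y_{k-d-N}^{k-d-1}\,\big|\,Y_{k-d}^K,W\big)\le\frac{H(V_k)}n+\sum_{j=d+1}^{d+N}(\nu-\lambda_j+g).$$
Sum over $k$. The left side becomes $NK\eta$, except for $N(d+N)$ missing terms. Each is at most $\nu+g$, so together they are at most $NK\varepsilon$.

(c) For $N\le i\le K-d-1$,
$$\sum_{j=0}^{N-1}\eta_{i-j}\le\sum_{j=1}^{N-1}\bar h(Y_{i-j}|W)+\bar h\big(Y_i\,\big|\,Y_{i-N+1}^{i-1},Y_{i+1}^K,W\big).$$
The last conditioning determines $X_{i+d+1}$, so (10) applies with $p=d+1$ and $q=N$. Sum over $i$, use $\bar h(Y_k|W)\ge0$, and treat the missing terms as in (b). ∎

Set $c'=\nu-A_D+\gamma\in[0,\nu)$ and fix $d$. Call the first $d$ rounds *timely*. Let $p_d$ and $\bar p_d$ be the sums of the entropies of all rightward messages in the timely rounds and in the other rounds, divided by $nK$. Then $p_d+\bar p_d\le\pi_+$.

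Take $W$ constant, so that $\eta\ge A_D$ and $\beta\le\nu+g$. We apply Lemma 5 three times, each time using that information travels one hop per round.

First let $r,l\in\{0,d\}$. Let $V_k$ contain the messages of user $k$ of classes above $d$. Add the timely messages on the link $k-1\to k$ if $r<d$, and those on $k+1\to k$ if $l<d$. From $(Y_{k-r}^{k+l},V_k)$ one can compute everything Rx $k$ knows after round $d$. This determines all messages of user $k$, and hence $X_k$. Part (a) gives
$$A_d-\gamma\le\delta+c'+r(\delta+c')+p_d\mathbb 1_{r<d}+lc'+\pi_-\mathbb 1_{l<d}. \tag{12}$$

Second, let $V_k$ contain only the messages of user $k$ of classes above $d$. Part (b) gives
$$A_D-A_d\ge\sum_{j=d+1}^{d+N}(\lambda_j-c'). \tag{13}$$

Third, let $V_k$ contain the non-timely messages on the link $k-1\to k$. The timely ones are functions of $Y_{k-d}^K$. So $(Y_{k-d}^K,V_k)$ suffices to simulate receivers $k,\dots,K$ through all rounds. Part (b) gives
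$$\bar p_d\ge\sum_{j=d+1}^{d+N}(\lambda_j-c'). \tag{14}$$

With $d=D$ and $N=1$, (13) gives $c'\ge\lambda_{D+1}$. Both (13) and (14) hold trivially for $N=0$. Maximizing over $N$ therefore turns their right sides into $E_d(c')$.

We now obtain (3) with $A_d-\gamma$ and $c'$ in place of $A_d$ and $c$. Constraint (3a) is (14) for $d=0$, and (3b) is (13). Constraint (3c) follows from (12) and $p_d\le\pi_+-E_d(c')$, using (3a) when $d=0$.

Finally, the right side of (3b) is nonnegative because $E_d(c')\le(m-c')^+$. The right side of (3c) is nonnegative by (3a). Hence $(\mathbf A-\gamma)^+\in\mathcal R$. ∎

## VII. Proof of Theorem 4

### A. Direct Part

Section V uses receiver conferencing only through Lemma 1, the treatment of the ends of the network, and property (Q). We establish these for transmitter conferencing.

Given a pattern, let $\Psi_k$ be $\Phi_{-k}$ with the order of the positions reversed. Reversing (6) shows that
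$$e_L,\dots,e_{L-t};\qquad\sigma^{-j}\psi\quad(-l\le j\le r+1,\ \psi\in\Psi_{k+j}) \tag{15}$$
is a basis for every $k$. Rx $k$ expands $y_k$ in this basis and discards the coefficients of $\Psi_k$. The transmitters arrange that all other coefficients are data symbols of user $k$. For each $i$ and each $\psi\in\Psi_i$, they superpose two streams.

*Rightward stream:* For $j=r+1,\dots,1$, Tx $i-j$ has a data symbol $\xi_j$ of class $j-1$. It computes $a_j=\xi_j-a_{j+1}$, where $a_{r+2}=0$, and adds $a_j\sigma^{-j}\psi$ to its input. If $j\ge2$, it also passes $a_j$ to the right in round $D+2-j$. Then Rx $i-j$ receives $\xi_j\sigma^{-j}\psi$, and Rx $i$ receives a multiple of $\psi$.

*Leftward stream:* For $j=l,\dots,1$, Tx $i+j$ has a data symbol $\xi'_j$ of class $j$. It computes $a'_j=\xi'_j-a'_{j+1}$, where $a'_{l+1}=0$, and passes $a'_j$ to the left in round $D+1-j$. Tx $i+j-1$ adds $a'_j\sigma^{j-1}\psi$ to its input. Then Rx $i+j$ receives $\xi'_j\sigma^j\psi$, and Rx $i$ receives a multiple of $\psi$.

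For each $i$ there is one more rightward stream, with $t$ in place of $r$ and $e_{L+1-j}$ in place of $\sigma^{-j}\psi$. It causes no interference at Rx $i$ because $\sigma e_L=0$.

Every symbol is available when it is needed, and the rates and loads are those of Lemma 1. Each data symbol affects only transmitters within distance $D$. So restricting data to users $D+1,\dots,K-D$ again handles the ends.

For (Q), take the folded pattern with $L=4T$, and let $k\equiv l\pmod T$. Tx $k$ sends only multiples of $e_{4T-r},\dots,e_{4T}$ and of the vectors
$$\sigma^{-j}\psi\ \ (1\le j\le r+1,\ \psi\in\Psi_{k+j}),\qquad \sigma^{j}\psi\ \ (0\le j<l,\ \psi\in\Psi_{k-j}).$$
None of these indices $k\pm j$ is a multiple of $T$, so $\psi=e_{r+2}+e_{3T+1}$ in every case. Only positions at most $T-1$ or at least $3T-r\ge2T$ are used. On the thick layer, run the two streams with $\sigma$ the identity and only for $T\mid i$. Then Tx $k$ sends zero there. Thus (Q) holds with $k_0=l$.

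### B. Converse

It suffices to prove (12)–(14). Fix $d$. The timely rounds are now the *last* $d$ rounds, and $p_d,\bar p_d$ are defined accordingly.

Let $W$ consist of all users' messages of classes above $d$. It fixes all conferencing messages of the first $D-d$ rounds. Each receiver decodes its part of $W$ from its own output, so Fano's inequality gives
$$\eta\ge A_d,\qquad\beta\le\nu+g-(A_D-A_d).$$

For $r,l\in\{0,d\}$, let $V_k$ contain the timely messages on $k-1\to k$ if $r<d$, and those on $k+1\to k$ if $l<d$. The outputs $Y_{k-r}^{k+l}$ reveal the messages of users $k-r,\dots,k+l$. Together with $W$ and $V_k$ they determine $X_k$, and Lemma 5(a) gives (12). Likewise $(W,Y_{k-d}^K)$ determines $X_k$, and Lemma 5(c) gives (13).

For (14), take $W$ constant. Let $V_k$ contain the messages of the first $D-d$ rounds on the link $k-d-1\to k-d$, if that link exists. Later messages on this link arrive too late to affect Tx $k$. Hence $(Y_{k-d}^K,V_k)$ determines $X_k$, and Lemma 5(b) gives (14). ∎

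## VIII. Conclusion

For one-sided conferencing and $|\alpha|\le1$, the constraints (3) describe the average per-user rates for all deadlines, up to $O(D)$ bits and a boundary term. They show that transmitter–receiver duality persists beyond multiplexing gains, whereas the equivalence of the two link directions does not. Apart from the boundary term, the outer bound loses only $\frac12\log(2D+3)$ bits. The linear loss comes from the number of lattice layers, and we do not know whether it can be avoided. Two-sided conferencing and $|\alpha|>1$ are not covered here.
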